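\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\cK}{{\cal K}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\tp}{^{\mathrm t}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\co}{\mathop{\rm co}}
\newcommand{\rk}{\mathop{\rm rank}}

\title{Worst-case deficiency of the sequential optimizing strategy:
a series-parallel dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the bound of Kumon, Takemura and Takeuchi on the log
deficiency of their sequential optimizing strategy can be improved. Call the
move space $D\subset\R^d$ of the bounded forecasting game series-parallel if no
hyperplane through $d$ linearly independent moves cuts the convex hull of $D$.
For such $D$, suitable training data give deficiency at most
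$(d/2)\log N+O(1)$ after $N$ rounds on every path. For every other $D$ and all
training data, the strategy is polynomially poorer than the universal portfolio
on one path and polynomially richer on another. In the limit where the training
data allow all prudent bets, the best worst-case coefficient of $\log N$ is
either $d/2$ or at least $(d+1)/2$. It is exactly $(m-1)/2$ if $D$ consists of
the $m$ vertices of a polytope and some $d+1$ of them surround the origin. For
the unit ball and training data with a margin of order $\epsilon_0$ in every
direction, the order $\epsilon_0^{-2}$ of the known coefficient is sharp when
$d\ge6$, while the true order is $\epsilon_0^{-(d-1)/2}$ when $2\le d\le4$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the game-theoretic probability of Shafer and Vovk \cite{sv}, a limit theorem
is proved by exhibiting a betting strategy. For the $d$-dimensional bounded
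forecasting game, Kumon, Takemura and Takeuchi \cite{ktt} introduced the
sequential optimizing strategy (SOS). It adds artificial training data to the
past moves and bets the constant proportion that would have done best on the
combined record. They showed that after $N$ rounds its log capital falls short
of the hindsight value by at most a multiple of $\log N$. The multiple contains
the factor $\epsilon_0^{-2}$, where $\epsilon_0$ is the margin by which the
training data keep the bettor from ruin. They also observed that this
deficiency depends on the order of the moves, unlike that of Cover's universal
portfolio \cite{cover}, and they left a theoretical comparison of the two
strategies open.

In this paper we determine when the coefficient of $\log N$ can be lowered to
$d/2$, the value for the universal portfolio on paths with a nondegenerate
interior optimum. This is possible exactly when no hyperplane through $d$
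linearly independent moves cuts the convex hull of the move space. For such a
move space, SOS with suitable training data {\em is} a universal portfolio. For
every other move space, the order of the moves changes the capital of SOS by a
power of $N$, in either direction. As the training data are relaxed to allow
all prudent bets, the excess over $d/2$ becomes at least $1/2$.

The excess can be much larger. In the same limit, if the moves are the $m$
vertices of a polytope and some $d+1$ of them surround the origin, the
coefficient is exactly $(m-1)/2$. Thus SOS pays as if it had to learn the
probability of every move, although it estimates only $d$ parameters. For
$d\ge3$ betting items with outcomes $\pm1$ the coefficient is $(2^d-1)/2$.

The proofs rest on one identity. Along the paths that we construct, the
deficiency is, up to a bounded error, the integral of a differential form over
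the curve traced by the counts of the moves. We take the hindsight bet and the
empirical risk neutral distribution of \cite{ktt} as independent coordinates.
The integral around a rectangle is then twice the logarithm of a cross ratio of
four determinants.

SOS is a regularized follow-the-leader rule, and such rules have been studied
for portfolio selection. For the logarithmic barrier on $d$ assets, Agarwal and
Hazan \cite{ah} obtained a regret bound of order $d\log^dN$, as quoted in
\cite{zak}. A conjecture of van Erven et al.\ \cite{ehkk} that the regret is
$O(d\log N)$ was disproved by Zimmert, Agarwal and Kale \cite{zak}, who gave a
lower bound of order $2^d\log N\log\log N$ for sufficiently long horizons. The
idea of steering the leader towards different parts of the boundary, and
playing a damaging move at each of them, is theirs. Their bound is an order of
magnitude for a market that may use all nonnegative return vectors. We classify
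all move spaces, and for the classes above we obtain the exact coefficient. A
modified leader that attains regret $O(d\log N)$ is given in \cite{jog}.

For one-parameter exponential families, Gr\"unwald and de Rooij \cite{gr} and
Gr\"unwald and Kot{\l}owski \cite{gk} showed that plug-in codes miss the
coefficient $1/2$ under misspecification, because of a ratio of two variances.
That effect is absent here, since the Hessian of $-\log(1+\alpha\cdot x)$
equals the outer product of its gradient. Our excess comes from the order of
the moves. A classification in a similar spirit, for a different predictor in
one-parameter exponential families, is due to Bartlett et al.\ \cite{bghhk}.

The geometric condition that we arrive at has a long history. It implies that
the hyperplanes $1+\alpha\cdot x=0$ cut out a single bounded region. Such
arrangements come from series-parallel networks \cite{brylawski,zaslavsky}, and
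they have maximum likelihood degree one \cite{varchenko,huh}. We give direct
proofs of the two geometric facts that we need, but we do not claim them as
new. One is a version of Duffin's theorem \cite{duffin} that a network is
series-parallel exactly when the directions of its currents do not depend on
its resistances. For networks, our coordinates are the potential and the flow
used by Abrams and Kenyon \cite{ak}.

The paper is organized as follows. Section \ref{sec:main} sets up the game and
states the theorems. Section \ref{sec:proofs} proves the dichotomy and the
bounds in terms of the number of moves. Section \ref{sec:ball} treats the unit
ball, Section \ref{sec:examples} gives examples, and Section
\ref{sec:discussion} records what remains open. A structure lemma is proved in
the Appendix.

\section{The deficiency of SOS and its dependence on the move space}
\label{sec:main}

Let $D\subset\R^d$ be a compact set whose convex hull $\co D$ has the origin as
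an interior point. We use the game of \cite{ktt} in its multiplicative form.

\medskip\noindent
\textsc{Bounded Forecasting Game}\\
\textbf{Protocol:}\\
\hspace*{1em}$\cK_0:=1$.\\
\hspace*{1em}FOR $n=1,2,\dots$:\\
\hspace*{2.5em}Skeptic announces $\alpha_n\in\R^d$.\\
\hspace*{2.5em}Reality announces $x_n\in D$.\\
\hspace*{2.5em}$\cK_n=\cK_{n-1}(1+\alpha_n\cdot x_n)$.\\
\hspace*{1em}END FOR
\medskip

Write
\[
\ell_x(\alpha)=1+\alpha\cdot x,\qquad
A=\{\alpha\mid \ell_x(\alpha)>0,\ \forall x\in D\}.
\]
The set $A$ is open, bounded and convex, and its closure $\bar A$ is the set of
prudent bets. A {\em path} is a sequence $\xi=x_1x_2\dots\in D^\infty$. By a
{\em universal portfolio} we mean a strategy with capital
\[
\cK_N^U=\int_A\prod_{n=1}^N\ell_{x_n}(\alpha)\,\pi(\alpha)\,\dd\alpha,
\]
where $\pi$ is a continuous positive probability density on $A$.

{\em Training data} are a finite list $Z$ of vectors in $\R^d$ such that
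\[
P_Z=\{\alpha\mid\ell_z(\alpha)>0,\ \forall z\in Z\}\subset A .
\]
They are {\em admissible} if $P_Z\subset(1-\epsilon_0)A$ for some
$\epsilon_0\in(0,1)$, which is the condition imposed in \cite{ktt}. Let
$\alpha_N^*$ be the unique maximizer on $P_Z$ of
\[
\Phi_N(\alpha)=\sum_{z\in Z}\log\ell_z(\alpha)+\sum_{n=1}^N\log\ell_{x_n}(\alpha).
\]
SOS bets $\alpha_n=\alpha_{n-1}^*$, and we denote its capital by $\cK_N^*$. Its
{\em deficiency} is
\begin{equation}
\label{eq:R}
R_N=\Phi_N(\alpha_N^*)-\Phi_0(\alpha_0^*)-\log\cK_N^*=\sum_{n=1}^N\Delta\Phi_n,
\end{equation}
where $\Delta\Phi_n=\Phi_n(\alpha_n^*)-\Phi_n(\alpha_{n-1}^*)$. Since
$\Phi_0(\alpha_N^*)\le\Phi_0(\alpha_0^*)$, every lower bound on $R_N$ is also a
lower bound on the usual regret against the best constant prudent bet.

For admissible $Z$, Lemma 3.3 of \cite{ktt} states that
\begin{equation}
\label{eq:known}
R_N\le \frac{dC_1^2}{\epsilon_0^2}\,
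\max\Big(0,\log\sum_{n=1}^N\Vert x_n\Vert^2\Big)+C_3 .
\end{equation}
Here $C_3$ does not depend on the path, and $C_1$ is the larger of
$\sup_{x\in D,\alpha\in A}\ell_x(\alpha)$ and
$\sup_{z\in Z,\alpha\in P_Z}\ell_z(\alpha)$. To measure how far
(\ref{eq:known}) can be improved, put
\begin{align*}
\gamma(D,Z)&=\sup_\xi\ \limsup_N\frac{R_N}{\log N},\\
\gamma(D)&=\sup_{0<\epsilon<1}\ \inf\{\gamma(D,Z)\mid Z\text{ admissible},\
P_Z\supset(1-\epsilon)A\}.
\end{align*}
Thus $\gamma(D)$ is the best coefficient that a choice of training data can
secure if SOS must be able to use almost all prudent bets. All paths in our
lower bounds satisfy $\sum_{n\le N}\Vert x_n\Vert^2\asymp N$, so these bounds
apply equally to the coefficient in (\ref{eq:known}).

We call $D$ {\em series-parallel} if every affine hyperplane containing $d$
linearly independent points of $D$ supports $\co D$. An equivalent form is more
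convenient. Call $\alpha$ a {\em node} if $\ell_x(\alpha)=0$ for $d$ linearly
independent points $x\in D$. Then $D$ is series-parallel if and only if every
node lies in $\bar A$. Our main theorem is the following.

\begin{theorem}
\label{thm:main}
{\rm (i)} Suppose that $D$ is series-parallel. Then $D$ has at most $2d$
nonzero points. For every $\epsilon\in(0,1)$ there are admissible training data
with $P_Z\supset(1-\epsilon)A$ and a constant $C$ such that
\[
R_N\le\frac d2\log N+C
\]
for all paths and all $N\ge1$. There are also training data with $P_Z=A$ for
which SOS coincides with a universal portfolio.

{\rm (ii)} Suppose that $D$ is not series-parallel. For any training data $Z$
there are $c>0$ and two paths $\xi^+,\xi^-$ such that on $\xi^\pm$, for every
universal portfolio,
\[
R_N=\Big(\frac d2\pm c\Big)\log N+O(1),\qquad
\log\frac{\cK_N^*}{\cK_N^U}=\mp c\log N+O(1).
\]
For infinitely many $N$, the first $N$ moves of $\xi^+$ are a permutation of
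those of $\xi^-$. Moreover, for every $\eta>0$ there is $\epsilon>0$ such that
one pair of paths, with $c>1/2-\eta$, serves for all $Z$ with
$P_Z\supset(1-\epsilon)A$.
\end{theorem}

\begin{corollary}
\label{cor:gap}
If $D$ is series-parallel then $\gamma(D)=d/2$. Otherwise
$\gamma(D)\ge(d+1)/2$.
\end{corollary}

The next theorem shows that this gap is best possible, and it often determines
$\gamma(D)$.

\begin{theorem}
\label{thm:count}
{\rm (i)} If $D$ has $m<\infty$ nonzero points and $Z$ is admissible, there is
a constant $C$ such that $R_N\le\frac{m-1}{2}\log N+C$ for all paths and all
$N\ge1$.

{\rm (ii)} Let $S\subset D$ be a finite set with the origin in the interior of
$\co S$. If $\co D$ has $k$ exposed points outside $S$, then
$\gamma(D)\ge(d+k)/2$.
\end{theorem}

\begin{corollary}
\label{cor:exact}
{\rm (a)} If $D$ consists of the $m$ vertices of a polytope, and the origin is
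interior to the convex hull of some $d+1$ of them, then $\gamma(D)=(m-1)/2$.

{\rm (b)} If $D$ has $d+2$ nonzero points and is not series-parallel, then
$\gamma(D)=(d+1)/2$.

{\rm (c)} If $\co D$ is not a polytope, then $\gamma(D)=\infty$.
\end{corollary}

Part (a) is Theorem \ref{thm:count} with $k=m-d-1$, and (b) combines Theorem
\ref{thm:count}(i) with Corollary \ref{cor:gap}. Part (c) holds because a
convex body with finitely many exposed points is a polytope, by Straszewicz's
theorem (Theorem 18.6 of \cite{rockafellar}).

In case (c) the coefficient must diverge as $\epsilon_0\to0$. For the ball we
determine the rate, up to a logarithm when $d=5$.

\begin{theorem}
\label{thm:ball}
Let $D$ be the closed unit ball of $\R^d$, $d\ge2$. Let $0<\epsilon_0\le1/8$,
and let $Z$ satisfy $(1-2\epsilon_0)A\subset P_Z\subset(1-\epsilon_0)A$. Then,
with constants depending only on $d$,
\[
\gamma(D,Z)\asymp\epsilon_0^{-(d-1)/2}\quad(2\le d\le4),\qquad
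\gamma(D,Z)\asymp\epsilon_0^{-2}\quad(d\ge6),
\]
and $\epsilon_0^{-2}/\log(1/\epsilon_0)\lesssim\gamma(D,Z)\lesssim\epsilon_0^{-2}$
for $d=5$.
\end{theorem}

\section{Proofs of the dichotomy and of the counting bounds}
\label{sec:proofs}

The first two subsections reduce lower bounds to the construction of closed
curves. The remaining three prove Theorems \ref{thm:main} and \ref{thm:count}.
We write $|M|$ for the determinant of a matrix $M$.

\subsection{From loops of frequencies to paths of Reality}

Let $E\subset D\setminus\{0\}$ be finite, with the origin interior to $\co E$,
and put $A_E=\{\alpha\mid\ell_x(\alpha)>0,\ \forall x\in E\}$. For
$q\in(0,\infty)^E$, let $\alpha(q)$ be the maximizer of
$\sum_xq_x\log\ell_x$ on $A_E$. It is smooth in $q$ by the implicit function
theorem. With $\ell_x$ evaluated at $\alpha(q)$, define
\[
I(q)=\sum_{x\in E}\frac{q_x}{\ell_x^2}\,xx\tp,\qquad
G_x(q)=\frac{x\tp I(q)^{-1}x}{\ell_x^2},\qquad h_x(q)=q_xG_x(q).
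\]
The $h_x$ are the diagonal entries of an orthogonal projection of rank $d$, so
that
\begin{equation}
\label{eq:h}
0\le h_x\le1,\qquad\sum_xh_x=d .
\end{equation}
Both $\alpha(q)$ and $h_x(q)$ are unchanged when $q$ is multiplied by a
positive scalar. Consider the differential form
\[
\omega=\sum_xG_x\,\dd q_x=\sum_xh_x\,\dd\log q_x .
\]
A {\em loop} is a closed, piecewise continuously differentiable curve $q(t)$,
$0\le t\le1$, in $(0,\infty)^E$. Its {\em gain} $H$ and {\em duration} $L$ are
\[
H=\oint\omega,\qquad L=\int_0^1\max_x\Big(-\frac{\dot q_x}{q_x}\Big)_+\dd t .
\]
Reality cannot withdraw a move, so she can reduce a frequency only by playing
the other moves. The duration measures the logarithmic time that this takes.

\begin{lemma}
\label{lem:loop}
For every loop and every $T>L$ there is a path in $E^\infty$ with the following
properties. If $\alpha(q(t))\in P_Z$ for all $t$, then for every universal
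portfolio
\[
R_N=\Big(\frac d2+\frac H{2T}\Big)\log N+O(1),\qquad
\log\frac{\cK_N^*}{\cK_N^U}=-\frac H{2T}\log N+O(1).
\]
The path does not depend on $Z$. For each integer $j\ge0$, there is a round by
which every $x\in E$ has occurred exactly $\lfloor e^{jT}q_x(0)\rfloor$ times.
\end{lemma}

\begin{proof}
Extend $q$ periodically, and put
\[
\tau(t)=(T-L)t+\int_0^t\max_x\Big(-\frac{\dot q_x}{q_x}\Big)_+\dd t',\qquad
\nu(t)=e^{\tau(t)}q(t).
\]
Then $\tau(j)=jT$ for integers $j$, and $\dot\nu_x/\nu_x$ is bounded above and
is at least $T-L$. Hence all $\nu_x$ and $\dot\nu_x$ are of exact order
$e^{Tt}$.

Reality begins with $\lfloor\nu_x(0)\rfloor$ copies of each $x$. Afterwards she
announces $x$ whenever $\nu_x$ reaches an integer, breaking ties arbitrarily.
Let $t_n$ be the time that triggers round $n$. Then $t_n=T^{-1}\log n+O(1)$.
Just before and just after this round, the number of occurrences of each $x$ is
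within $1$ of $\nu_x(t_n)$.

The points $a_n=\alpha(\nu(t_n))$ lie in a compact subset of $P_Z$. Let
$U\subset P_Z$ be a compact neighborhood of that subset. On $U$, the function
$\sum_x\nu_x(t_n)\log\ell_x$ has a Hessian with eigenvalues of exact order
$-n$, and third derivatives of order $O(n)$. Both $\Phi_{n-1}$ and $\Phi_n$
differ from it by functions that are bounded on $U$, together with their first
three derivatives, uniformly in $n$. By concavity, $\alpha_{n-1}^*$ and
$\alpha_n^*$ are therefore $a_n+O(1/n)$. On the segment joining them,
$-\nabla^2\Phi_n=I(\nu(t_n))+O(1)$. We also have
\[
\nabla\Phi_n(\alpha_n^*)=0,\qquad
\nabla\Phi_n(\alpha_{n-1}^*)=\frac{x_n}{\ell_{x_n}(a_n)}+O(1/n).
\]
Thus $\alpha_n^*-\alpha_{n-1}^*=I(\nu(t_n))^{-1}x_n/\ell_{x_n}(a_n)+O(n^{-2})$,
and Taylor's formula at $\alpha_n^*$ gives
\[
\Delta\Phi_n=\tfrac12G_{x_n}(\nu(t_n))+O(n^{-2}).
\]

The function $G_x$ is homogeneous of degree $-1$, so its gradient near
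$\nu(t_n)$ is $O(n^{-2})$. While $\nu_x$ increases by one, $\nu$ moves a
bounded distance. Hence, for $x=x_n$, the value $G_x(\nu(t_n))$ is within
$O(n^{-2})$ of the integral of $G_x\,\dd\nu_x$ from $t_n$ to the next
occurrence of $x$. Summing over $n$, we get
\[
R_N=\frac12\int_{\nu([0,t_N])}\omega+O(1).
\]
By (\ref{eq:h}), along $\nu$ we have
$\omega=d\cdot\dd\tau+\sum_xh_x\,\dd\log q_x$. So each period contributes
$dT+H$ to the integral, and the formula for $R_N$ follows.

Finally, the concave function $\sum_{n\le N}\log\ell_{x_n}$ has its maximum at
$a_N+O(1/N)$, with value $\Phi_N(\alpha_N^*)+O(1)$. Its Hessian on $U$ is of
exact order $-N$. By concavity, outside $U$ it lies below its maximum by at
least a positive multiple of $N$. Laplace's method gives
\[
\log\cK_N^U=\Phi_N(\alpha_N^*)-\frac d2\log N+O(1).
\]
Comparison with (\ref{eq:R}) gives the second formula.
\end{proof}

Letting $T\downarrow L>0$, we obtain
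\begin{equation}
\label{eq:ratio}
\gamma(D,Z)\ge\frac d2+\frac H{2L}
\end{equation}
whenever $\alpha(q(t))$ stays in $P_Z$. A constant loop with $\alpha(q)=0$
shows that $\gamma(D,Z)\ge d/2$ for all $D$ and $Z$. Therefore Corollary
\ref{cor:gap} follows from Theorem \ref{thm:main}.

\subsection{The gain in risk neutral coordinates}

Let
\[
Q=\Big\{r\in(0,\infty)^E\ \Big|\ \sum_xr_xx=0\Big\}.
\]
This is a nonempty convex cone. After normalization, its elements are the risk
neutral distributions with support $E$. For $(\alpha,r)\in A_E\times Q$ define
\[
q_x=r_x\ell_x(\alpha),\qquad
\Psi(\alpha,r)=\log\Big|\sum_x\frac{r_x}{\ell_x(\alpha)}\,xx\tp\Big| .
\]

\begin{lemma}
\label{lem:form}
In these coordinates $\alpha(q)=\alpha$ and
$\omega=\dd_r\Psi-\dd_\alpha\Psi$.
\end{lemma}

\begin{proof}
The equation $\sum_xq_xx/\ell_x(\alpha)=0$ is the first order condition for
$\alpha(q)$. Hence $I(q)=\sum_xc_xxx\tp$ with $c_x=r_x/\ell_x$. By Jacobi's
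formula, $\partial\log|I|/\partial\log c_x=c_xx\tp I^{-1}x=h_x$. It follows
that
\[
\dd_r\Psi=\sum_xh_x\,\dd\log r_x,\qquad
\dd_\alpha\Psi=-\sum_xh_x\,\dd\log\ell_x .
\]
Now use $\log q_x=\log r_x+\log\ell_x$.
\end{proof}

So $\omega$ integrates to the increment of $\Psi$ when only $r$ moves, and to
minus that increment when only $\alpha$ moves. Consider the rectangle
\begin{equation}
\label{eq:rect}
(0,r^0)\to(\alpha^1,r^0)\to(\alpha^1,r^1)\to(0,r^1)\to(0,r^0)
\end{equation}
with straight sides. Its gain is
\begin{equation}
\label{eq:cross}
H=2\big\{\Psi(\alpha^1,r^1)-\Psi(\alpha^1,r^0)+\Psi(0,r^0)-\Psi(0,r^1)\big\}.
\end{equation}
Each side is also a straight segment in the coordinates $q$. On a segment from
$q$ to $q'$ we have $-\dot q_x/q_x=(1-y_x)/(1-t+ty_x)$, where $y_x=q_x'/q_x$.
This expression decreases in $y_x$. Hence the segment contributes
\begin{equation}
\label{eq:seg}
\Big(\log\max_x\frac{q_x}{q_x'}\Big)_+
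\end{equation}
to the duration.

\subsection{Move spaces that are not series-parallel}

We prove Theorem \ref{thm:main}(ii). The first step is to find a boundary point
at which a bet and a risk neutral measure vanish on the same moves. This is the
counterpart of a balanced bridge in a network.

\begin{lemma}
\label{lem:bridge}
If $D$ is not series-parallel, there are a set $E$ as above, a point
$\beta\in\bar A$ and a vector $\rho\in[0,\infty)^E$ with $\sum_x\rho_xx=0$ such
that
\[
W:=\{x\in E\mid\ell_x(\beta)=0\}=\{x\in E\mid\rho_x=0\}\ne\emptyset .
\]
\end{lemma}

\begin{proof}
Let $B\subset D$ be a basis whose node $\alpha_B$ lies outside $\bar A$. Choose
a finite set $E_0$ with $B\subset E_0\subset D\setminus\{0\}$ and with the
origin interior to $\co E_0$. Choose weights $c_x>0$ with
$\sum_{E_0}c_xx=0$. For $t\ge0$ put $c_x(t)=c_x+t$ on $B$ and $c_x(t)=c_x$
elsewhere. Let $\beta(t)$ minimize $\sum_{E_0}c_x(t)\ell_x(\alpha)^2$ over
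$\R^d$.

The curve $\beta(t)$ is continuous and $\beta(0)=0$. Comparison with
$\alpha_B$ shows that $t\sum_B\ell_x(\beta(t))^2$ is bounded, so
$\beta(t)\to\alpha_B$ as $t\to\infty$. Hence $\beta=\beta(t)$ lies on the
boundary of $A$ for some $t$. By compactness, $\ell_e(\beta)=0$ for some
$e\in D$. Put $E=E_0\cup\{e\}$, $\rho_e=0$, and $\rho_x=c_x(t)\ell_x(\beta)$
for $x\in E_0$. The normal equations give $\sum_x\rho_xx=0$.
\end{proof}

Fix $r^1\in Q$. The vector
\[
v=\sum_{x\in W}r_x^1x=-\sum_{x\in E\setminus W}r_x^1x
\]
lies in the span of $W$ and in the span of $E\setminus W$. It is nonzero,
because $\beta\cdot v=-\sum_Wr_x^1<0$. Therefore
\[
\lambda:=\rk W+\rk(E\setminus W)-d\ge1 .
\]

For small $\delta>0$, take the rectangle (\ref{eq:rect}) with
\[
\alpha^1=(1-\delta)\beta,\qquad r^0=\rho+\delta r^1 .
\]
For $x\notin W$, both $r_x$ and $\ell_x$ are of exact order $1$ at all four
corners. For $x\in W$ the exact orders are as follows.
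\[
\begin{array}{c|cccc}
 &(0,r^0)&(\alpha^1,r^0)&(\alpha^1,r^1)&(0,r^1)\\ \hline
q_x=r_x\ell_x&\delta&\delta^2&\delta&1\\
r_x/\ell_x&\delta&1&\delta^{-1}&1
\end{array}
\]
By the Cauchy--Binet formula, $e^\Psi$ is a combination of the products
$\prod_{x\in B}r_x/\ell_x$ over all bases $B\subset E$, with fixed positive
coefficients. A basis contains at most $\rk W$ and at least
$d-\rk(E\setminus W)$ elements of $W$, and both values occur. Hence
\begin{align*}
\Psi(\alpha^1,r^1)&=(\rk W)\log(1/\delta)+O(1),\\
\Psi(0,r^0)&=-\big(d-\rk(E\setminus W)\big)\log(1/\delta)+O(1),
\end{align*}
and $\Psi=O(1)$ at the other two corners. By (\ref{eq:cross}) and
(\ref{eq:seg}),
\[
H=2\lambda\log(1/\delta)+O(1),\qquad L=2\log(1/\delta)+O(1).
\]
The reversed loop has gain $-H$, and its duration is also
$2\log(1/\delta)+O(1)$.

Apply Lemma \ref{lem:loop} to both loops, with $T$ equal to one plus the larger
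duration. We get paths $\xi^\pm$ with $c=H/(2T)$, which tends to
$\lambda/2\ge1/2$ as $\delta\to0$. The two loops have the same base point and
the same $T$, so the two paths have the same counts at the end of every period.
Along both loops $\alpha$ stays in $(1-\delta/2)A$. This proves the last
assertion of (ii), with $\epsilon=\delta/2$.

Now let $Z$ be arbitrary. Fix $\delta$ so that $H\ne0$, keep $r^0$ and $r^1$,
and replace $\alpha^1$ by $s\beta$. By (\ref{eq:cross}), the gain is a real
analytic function of $s$ on a neighborhood of $[0,1-\delta]$, and it is not
identically zero. Thus it is nonzero for arbitrarily small $s>0$. For small
$s$, the segment from $0$ to $s\beta$ lies in $P_Z$. Lemma \ref{lem:loop},
applied to the two orientations of this rectangle, completes the proof of
Theorem \ref{thm:main}(ii).

\subsection{Bounds in terms of the number of moves}

\begin{proof}[Proof of Theorem \ref{thm:count}(i)]
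Rounds with $x_n=0$ do not change $\Phi_n$, so we may delete them. Let $n_0$ be
the length of $Z$. For real counts $k_x\ge0$, let $M(k)$ be the maximum on
$P_Z$ of $\Phi_0+\sum_xk_x\log\ell_x$. Let $-J$ be the Hessian of this function
at its maximizer, and evaluate all $\ell_y$ at that point. Implicit
differentiation gives
\[
\partial_xM=\log\ell_x,\qquad\partial_x^2M=x\tp J^{-1}x/\ell_x^2 .
\]
If $x_n=x$, the counts before round $n$ are $k$, and $1_x$ is the unit vector
of the coordinate $x$, then
\begin{equation}
\label{eq:taylor}
\Delta\Phi_n=M(k+1_x)-M(k)-\partial_xM(k)
=\int_0^1(1-s)\,\partial_x^2M(k+s1_x)\,\dd s .
\end{equation}

To bound the integrand, fix $v\in\R^d$ and put $t_y=v\cdot y/\ell_y$. Give
weight $1$ to each training vector and weight $k_y$ to each move $y$, and let
$w$ be the total weight. The first order condition says that the weighted sum
of the $t_y$ is zero. The weighted sum of their squares is $v\tp Jv$. By the
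Cauchy--Schwarz inequality,
\[
v\tp Jv\ge k_xt_x^2+\frac{k_x^2t_x^2}{w-k_x}=\frac{k_xw}{w-k_x}\,t_x^2 .
\]
Hence, if $k_x>0$,
\[
\partial_x^2M=\sup_{v\ne0}\frac{t_x^2}{v\tp Jv}\le\frac1{k_x}-\frac1w .
\]
By (\ref{eq:taylor}), if $x_n$ has occurred $j\ge1$ times before round $n$,
then
\[
\Delta\Phi_n\le\frac1{2j}-\frac1{2(n_0+n)} .
\]
At each of the at most $m$ first occurrences we use instead
$\Delta\Phi_n\le\log\{\ell_{x_n}(\alpha_n^*)/\ell_{x_n}(\alpha_{n-1}^*)\}$,
which is bounded because $Z$ is admissible. Summation gives
$R_N\le\frac m2\log N-\frac12\log N+C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}(ii)]
We may assume that $0\notin S$. Let $e_1,\dots,e_k$ be the exposed points,
which belong to $D$, and put $E=S\cup\{e_1,\dots,e_k\}$. For each $i$ choose
$\beta_i\in\bar A$ such that $e_i$ is the only $x\in D$ with
$\ell_x(\beta_i)=0$.

Since the origin is interior to $\co S$, there are nonnegative vectors
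$\rho^0,\dots,\rho^k$ in $\R^E$ with $\sum_x\rho_x^ix=0$ and with the following
supports. The support of $\rho^0$ is $S$. For $i\ge1$, the support of $\rho^i$
lies in $S\cup\{e_i\}$, and $\rho^i_{e_i}=1$. For $u\in(0,1]^k$ put
\[
r(u)=\rho^0+\sum_{i=1}^ku_i\rho^i\in Q .
\]

Start from $\alpha=0$ and $u=(\delta^2,\dots,\delta^2)$. For $i=1,\dots,k$ in
turn, write $\alpha=(1-s)\beta_i$, so that $\ell_{e_i}=s$, and perform three
steps.
\begin{enumerate}
\item Lower $s$ from $1$ to $\delta$, keeping $u_i=\delta^2/s$.
\item Raise $u_i$ from $\delta$ to $1$, with $\alpha$ fixed.
\item Raise $s$ from $\delta$ to $1$, with $u$ fixed.
\end{enumerate}
Close the loop by lowering all the $u_i$ together from $1$ to $\delta^2$, with
$\alpha=0$.

In the three steps for $e_i$, the coordinate $q_{e_i}=u_is$ never decreases.
Every other $\log q_x$ has total variation $O(1)$ as $\delta\to0$. Indeed, in
each step $\ell_x$ and $r_x$ are either constant, or monotone between fixed
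positive bounds. These steps therefore have duration $O(1)$, and (\ref{eq:seg})
for the closing segment gives $L=2\log(1/\delta)+O(1)$.

In step 1 the coordinate $q_{e_i}$ is constant, so by (\ref{eq:h}) this step
contributes $O(1)$ to $H$. The set $S$ spans $\R^d$, and its weights
$r_x/\ell_x$ are always of exact order $1$. Hence $\Psi=O(1)$ at the beginning
of step 2, at the end of step 3, and along the closing segment. At the end of
step 2, the weight of $e_i$ is $1/\delta$ and all other weights are bounded, so
$\Psi=\log(1/\delta)+O(1)$. By Lemma \ref{lem:form}, steps 2 and 3 each
contribute $\log(1/\delta)+O(1)$ to $H$, and the closing segment contributes
$O(1)$.

Thus $H=2k\log(1/\delta)+O(1)$. Since $\alpha$ stays in $(1-\delta/2)A$, the
result follows from (\ref{eq:ratio}) on letting $\delta\to0$.
\end{proof}

\subsection{Series-parallel move spaces}

We prove Theorem \ref{thm:main}(i) by splitting the game into $d$ coin-tossing
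games. By a {\em monomial} in $\theta_1,\dots,\theta_d$ we mean a positive
constant times a product $\prod_i\mu_i$, where
$\mu_i\in\{1,\theta_i,1-\theta_i\}$. The following lemma is proved in the
Appendix.

\begin{lemma}
\label{lem:structure}
Let $D$ be series-parallel. Then $D$ has at most $2d$ nonzero points, and there
are affine functions $f_i,g_i$, $1\le i\le d$, positive on $A$, with the
following properties. The ratios $\theta_i=f_i/g_i$ define a diffeomorphism
from $A$ onto $(0,1)^d$. Each $\ell_x$, $x\in D$, and each $g_i$ equals a
monomial in $\theta$ wherever $g_1\cdots g_d\ne0$.
\end{lemma}

Put $\theta_i^0=\theta_i(0)$ and take
$0\le\sigma<\min_i\min(\theta_i^0,1-\theta_i^0)$. The $2d$ functions
\[
g_i\cdot(\theta_i-\sigma),\qquad g_i\cdot(1-\theta_i-\sigma)
\]
are affine in $\alpha$ and positive at the origin. Divided by their values
there, they have the form $\ell_z$. Let $Z_\sigma$ be the list of these vectors
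$z$.

The $i$-th pair of functions has sum $(1-2\sigma)g_i$. So all $2d$ functions
are positive exactly when $g_i>0$ and $\sigma<\theta_i<1-\sigma$ for all $i$.
By Lemma \ref{lem:structure},
\[
P_{Z_\sigma}=\{\alpha\in A\mid\theta\in(\sigma,1-\sigma)^d\}.
\]
Hence $Z_\sigma$ is admissible for $\sigma>0$. As $\sigma\downarrow0$, the sets
$P_{Z_\sigma}$ increase to $A$, so they eventually contain $(1-\epsilon)A$.

The product $\prod_ig_i^2$ is a constant times
$\prod_i\theta_i^{u_i}(1-\theta_i)^{v_i}$ for some integers $u_i,v_i\ge0$. Let
$a_{i,N}$ and $b_{i,N}$ count the rounds $n\le N$ in which the monomial
$\ell_{x_n}$ contains $\theta_i$ and $1-\theta_i$, respectively. Up to a term
that does not depend on $\alpha$, we have
$\Phi_N=\sum_i\phi_{i,N}(\theta_i)$, where
\begin{align*}
\phi_{i,N}(t)={}&\log(t-\sigma)+\log(1-t-\sigma)\\
&+(u_i+a_{i,N})\log t+(v_i+b_{i,N})\log(1-t).
\end{align*}
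Up to such a term, $\phi_{i,N}$ is the objective of SOS in a one-dimensional
game. In that game the bet is $t-\theta_i^0$, the moves are $1/\theta_i^0$,
$-1/(1-\theta_i^0)$ and $0$, and the training data are admissible if
$\sigma>0$. The maximization separates, so $R_N$ is the sum of the deficiencies
in these $d$ games. Theorem \ref{thm:count}(i) with $m=2$ gives
$R_N\le(d/2)\log N+C$.

For $\sigma=0$ we have $P_{Z_0}=A$ and
\[
\theta_i(\alpha_N^*)=\frac{1+u_i+a_{i,N}}{2+u_i+v_i+a_{i,N}+b_{i,N}} .
\]
Let $\pi$ be the density on $A$ under which the $\theta_i$ are independent with
laws ${\rm Beta}(1+u_i,1+v_i)$. Under the density proportional to
$\pi\prod_{n\le N}\ell_{x_n}$, the $\theta_i$ are again independent, and their
means are the values just displayed. Since $\ell_x$ is a monomial, its mean
under that density is $\ell_x(\alpha_N^*)$. Therefore
$\cK_{N+1}^U/\cK_N^U=\ell_{x_{N+1}}(\alpha_N^*)$ for all $N\ge0$, and
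$\cK_N^U=\cK_N^*$. This completes the proof of Theorem \ref{thm:main}.

\section{Dependence on the margin for the unit ball}
\label{sec:ball}

In this section we prove Theorem \ref{thm:ball}. Now $A$ is the open unit ball,
and $c,C$ denote positive constants depending only on $d$. For unit vectors
$x,e$ and $0<s\le1$,
\begin{equation}
\label{eq:sphere}
\ell_x\big(-(1-s)e\big)=s+\tfrac12(1-s)\Vert x-e\Vert^2\asymp s+\Vert x-e\Vert^2 .
\end{equation}

\subsection{Bounding the coefficient from below}

Let $\sigma\in(0,1)$ be given by
\[
\sigma^2=\epsilon_0\ \ (d\le4),\qquad
\sigma^4=\epsilon_0^2\log(1/\epsilon_0)\ \ (d=5),\qquad
\sigma^{d-1}=\epsilon_0^2\ \ (d\ge6).
\]
Take a maximal $\sigma$-separated set $e_1,\dots,e_k$ on the unit sphere. Then
$k\asymp\sigma^{-(d-1)}$, which in each case is the order of the asserted lower
bound. At most $C2^{t(d-1)}$ of the points lie within distance $2^{t+1}\sigma$
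of a given one. Hence, in all three cases,
\begin{equation}
\label{eq:sum}
\sum_{i\ne j}\Vert e_i-e_j\Vert^{-4}
\le C\sigma^{-4}\sum_{0\le t\le\log_2(2/\sigma)}2^{t(d-5)}\le C\epsilon_0^{-2}.
\end{equation}

Reality will steer the bet by very small moves. Let $b_1,\dots,b_d$ be the
standard basis, and let $E$ consist of the $e_j$ and the vectors
$\pm\kappa b_i$, where $\kappa>0$ is small. For
$\Vert\alpha\Vert\le1-3\epsilon_0$ and $u\in[1,2]^k$ put
\[
r_{e_j}=\frac{u_j}{\ell_{e_j}(\alpha)},\qquad v=\sum_jr_{e_j}e_j,\qquad
r_{\pm\kappa b_i}=\kappa^{-3/2}\mp\frac{v\cdot b_i}{2\kappa}.
\]
For sufficiently small $\kappa$ this defines an element $r\in Q$, and
$q_{e_j}=u_j$.

Start from $\alpha=0$ and $u=(1,\dots,1)$. For $j=1,\dots,k$ in turn, move
$\alpha$ along a segment to $-(1-3\epsilon_0)e_j$ with $u$ fixed, and then
raise $u_j$ from $1$ to $2$. Finally return $\alpha$ to $0$, and lower all the
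$u_j$ together to $1$. Along this loop $\alpha$ stays in $P_Z$.

Let $\kappa\to0$ with everything else fixed. We have
\[
q_{\pm\kappa b_i}=\kappa^{-3/2}\big(1\mp\tfrac12\kappa^{1/2}v\cdot b_i\big)
(1\pm\kappa\,\alpha\cdot b_i),
\]
so the total variation of $\log q_{\pm\kappa b_i}$ tends to zero. The small
moves thus contribute $o(1)$ to $H$ and to $L$. They contribute
$O(\kappa^{1/2})$ to $I$. In particular $L=\log2+o(1)$.

While $u_j$ is being raised, $\ell_{e_j}=3\epsilon_0$. We use
$e_j\tp I^{-1}e_j\ge1/(e_j\tp Ie_j)$, together with (\ref{eq:sphere}) and
(\ref{eq:sum}), to get
\[
h_{e_j}\ge\frac{(3\epsilon_0)^{-2}}{2\sum_i\ell_{e_i}^{-2}+o(1)}\ge c .
\]
By (\ref{eq:h}), the last step contributes at least $-d\log2-o(1)$ to $H$.
Therefore $H\ge(ck-d)\log2-o(1)$, and (\ref{eq:ratio}) gives
$\gamma(D,Z)\ge ck/2$.

\subsection{Bounding the coefficient from above}

Since $P_Z\supset(1-2\epsilon_0)A$, every training vector has norm at most
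$4/3$. So $C_1\le3$, and (\ref{eq:known}) gives
$\gamma(D,Z)\le9d\epsilon_0^{-2}$. It remains to show that
$\gamma(D,Z)\le C\epsilon_0^{-(d-1)/2}$.

We use two facts about admissible training data from \cite{ktt}. By Lemma 3.1
there, $\alpha_n^*-\alpha_{n-1}^*\to0$ on every path. By Section 3.2 there,
\begin{equation}
\label{eq:step}
\Delta\Phi_n\le\log\Big(1+\frac{x_n\tp W_n^{-1}x_n}
{\ell_{x_n}(\alpha_{n-1}^*)\ell_{x_n}(\alpha_n^*)}\Big),\qquad
W_n=\sum_y\frac{yy\tp}{\ell_y(\alpha_{n-1}^*)\ell_y(\alpha_n^*)},
\end{equation}
where $y$ runs over the training data and $x_1,\dots,x_{n-1}$.

For each $s=2^j\epsilon_0\le1$, $j\ge0$, take a $\sqrt s$-net of the unit
sphere with at most $Cs^{-(d-1)/2}$ points. Let ${\cal N}$ be the set of all
points $-(1-s)e$ with $e$ in the net for $s$. As $d\ge2$, the set ${\cal N}$
has at most $C\epsilon_0^{-(d-1)/2}$ elements. By (\ref{eq:sphere}), each
$\alpha\in P_Z$ has a companion $\beta\in{\cal N}$ with
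$\ell_x(\alpha)\asymp\ell_x(\beta)$ for all unit vectors $x$. Both sides are
affine in $x$, so this holds for all $x\in D$.

For $\beta\in{\cal N}$ put
\[
J_n(\beta)=\sum_{z\in Z}zz\tp+\sum_{i\le n}\frac{x_ix_i\tp}{\ell_{x_i}(\beta)^2}.
\]
Fix a path. Since $\ell_x\ge\epsilon_0$ on $P_Z$, for all large $n$ the ratio
$\ell_x(\alpha_n^*)/\ell_x(\alpha_{n-1}^*)$ lies in $[1/2,2]$ for all $x\in D$.
Let $\beta$ be the companion of $\alpha_n^*$. Then $W_n-cJ_{n-1}(\beta)$ is
nonnegative definite. By (\ref{eq:step}) and the inequality
$\log(1+Ca)\le C\log(1+a)$, valid for $C\ge1$ and $a\ge0$,
\[
\Delta\Phi_n\le
C\log\Big(1+\frac{x_n\tp J_{n-1}(\beta)^{-1}x_n}{\ell_{x_n}(\beta)^2}\Big)
=C\log\frac{|J_n(\beta)|}{|J_{n-1}(\beta)|}.
\]
The right-hand side is nonnegative for every $\beta\in{\cal N}$, so we may
replace it by its sum over ${\cal N}$. The sum over $n$ then telescopes. Since
$\log|J_N(\beta)|\le d\log N+O(1)$, we obtain
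$\gamma(D,Z)\le C\epsilon_0^{-(d-1)/2}$. This proves Theorem \ref{thm:ball}.

\section{Examples}
\label{sec:examples}

{\em One betting item.} For $d=1$, the set $D$ is series-parallel exactly when
it has two nonzero points. Thus $\gamma(\{-1,1\})=1/2$, while
$\gamma(\{-1,a,1\})=1$ for every $0<|a|<1$. In the second game, for small
margins, there is a path on which SOS loses almost a factor $\sqrt N$ against
the universal portfolio, and a path on which it gains almost that factor.

\medskip\noindent
{\em Horse races.} The vertex set of a simplex is series-parallel. Adding a
nonzero interior point destroys this property. By Corollary \ref{cor:exact}(b),
the value $(d+1)/2$ in Corollary \ref{cor:gap} is therefore attained in every
dimension.

\medskip\noindent
{\em Polygons.} If $D$ is the vertex set of a quadrilateral, then $\gamma(D)=1$
when both diagonals pass through the origin, and $\gamma(D)=3/2$ otherwise. If
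$D$ is the vertex set of an $m$-gon and no diagonal passes through the origin,
then $\gamma(D)=(m-1)/2$.

\medskip\noindent
{\em Several coins.} The set $\{\pm b_1,\dots,\pm b_d\}$, in which one item
moves at a time, is series-parallel. The set $\{-1,1\}^d$, in which all items
move at once, is series-parallel for $d\le2$. For $d\ge3$, let
${\bf 1}=(1,\dots,1)\tp$. The vertices $2b_i-{\bf 1}$ are linearly independent,
and
\[
(d-2){\bf 1}+\sum_{i=1}^d(2b_i-{\bf 1})=0 .
\]
Hence Corollary \ref{cor:exact}(a) applies. For $d=1,2,3,4,\dots$ the values of
$\gamma(\{-1,1\}^d)$ are $1/2,\ 1,\ 7/2,\ 15/2,\dots$.

\section{Some discussions}
\label{sec:discussion}

The numerical examples of \cite{ktt} suggested that neither SOS nor the
universal portfolio is generally superior. Theorem \ref{thm:main} proves this,
with polynomial factors in both directions, for every move space that is not
series-parallel. The paths that we construct have frequencies that oscillate
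forever on the scale of $\log N$. They say nothing against SOS on stationary
data. Nor do they affect the strong law in Theorem 2.1 of \cite{ktt}, which
needs only a finite coefficient in (\ref{eq:known}).

Our upper bounds concern the deficiency (\ref{eq:R}), whose benchmark includes
the training data. With a positive margin, SOS cannot compete with bets outside
$P_Z$. In Theorem \ref{thm:main}(i) the training data are adapted to $D$, and
we make no claim that other training data achieve $d/2$ on all paths.

Two questions remain. For a finite move space not covered by Corollaries
\ref{cor:gap} and \ref{cor:exact}, we have only bounds on $\gamma(D)$. For the
ball in dimension five, a factor $\log(1/\epsilon_0)$ separates our two bounds.

\appendix

\section{A structure lemma}

We prove Lemma \ref{lem:structure}. The main step is to find a direction along
which only two of the functions $\ell_x$ vary. In a network, these correspond
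to two edges in series.

\begin{lemma}
\label{lem:pair}
Let $D$ be finite and series-parallel. Then there are $w\in\R^d$ and
$a,b\in D$ such that $w\cdot a>0>w\cdot b$ and $w\cdot x=0$ for all other
$x\in D$.
\end{lemma}

\begin{proof}
For $d=1$, every nonzero point of $D$ is an endpoint of $\co D$, and the claim
follows. Let $d\ge2$. Every node lies in the polytope $\bar A$, and hence is a
vertex of it. The affine hull of any face of $\bar A$ is an intersection of
hyperplanes $\ell_x=0$. This has the following consequence.
\begin{quote}
$(*)$ If $[p,q]$ is an edge of $\bar A$ and $\ell_x$ is not constant on it,
then $\ell_x$ vanishes at $p$ or at $q$.
\end{quote}
Indeed, the zero of $\ell_x$ on the line through $p$ and $q$ is a node.

Fix $r_x>0$ with $\sum_xr_xx=0$, and define the norm
\[
\Vert w\Vert_r=\sum_xr_x(w\cdot x)_+=\frac12\sum_xr_x|w\cdot x| .
\]
Let $[p,q]$ be a shortest edge in this norm, and put $w=q-p$. We show that
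exactly one $x\in D$ has $w\cdot x>0$. Exchanging $p$ and $q$ then proves the
lemma.

There is at least one such $x$, because the origin is interior to $\co D$.
Suppose that there are two, $a\ne a'$. By $(*)$, both $\ell_a$ and $\ell_{a'}$
vanish at $p$ and are positive at $q$. They are not proportional, since they
are distinct and agree at the origin. The two-dimensional faces containing
$[p,q]$ affinely span $\R^d$. So there is such a face $F$ on whose plane
$\ell_a$ and $\ell_{a'}$ are not proportional. In this plane their zero sets
are distinct lines through $p$.

Let $[q,p']$ be the other edge of $F$ at $q$. By $(*)$, each of the two lines
either passes through $p'$ or is parallel to $[q,p']$. As they are distinct,
there is one of each kind. We may assume that
\[
\ell_a(p')=0,\qquad\ell_{a'}(p')=\ell_{a'}(q).
\]

Put $w'=q-p'$, and let $x\in D$ satisfy $w'\cdot x>0$. By $(*)$, we have
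$\ell_x(p')=0<\ell_x(q)$, and $\ell_x(p)$ is either $0$ or $\ell_x(q)$. In the
second case, $\ell_x$ and $\ell_{a'}$ have independent gradients on the plane
of $F$, and both vanish at $p+p'-q$. This point is then a node. But $\ell_a$
takes the value $-\ell_a(q)<0$ there, which is impossible. Hence $\ell_x(p)=0$
and $w\cdot x=w'\cdot x$.

We have shown that $(w'\cdot x)_+\le(w\cdot x)_+$ for all $x\in D$. The
inequality is strict for $x=a'$. So $\Vert w'\Vert_r<\Vert w\Vert_r$, contrary
to the choice of the edge.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:structure}]
First let $D$ be finite. We argue by induction on $d$, the case $d=0$ being
trivial. Take $w,a,b$ from Lemma \ref{lem:pair}, and choose $\lambda\in(0,1)$
such that $x'=\lambda a+(1-\lambda)b$ is orthogonal to $w$. Put
\[
D'=(D\setminus\{a,b\})\cup\{x'\}\subset w^\perp,\qquad
f_d=\lambda\ell_a,\qquad g_d=\ell_{x'} .
\]
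With $\theta_d=f_d/g_d$ we have
\begin{equation}
\label{eq:split}
\ell_a=\frac{\theta_d\,\ell_{x'}}{\lambda},\qquad
\ell_b=\frac{(1-\theta_d)\,\ell_{x'}}{1-\lambda}.
\end{equation}

Write $\alpha=\alpha'+tw$ with $\alpha'\in w^\perp$, and let
$A'\subset w^\perp$ be the set where $\ell_x>0$ for all $x\in D'$. These
functions depend only on $\alpha'$. For $\alpha'\in A'$, the ratio $\theta_d$
is a strictly increasing affine function of $t$. By (\ref{eq:split}), the map
$\alpha\mapsto(\alpha',\theta_d)$ is a diffeomorphism from $A$ onto
$A'\times(0,1)$. In particular $A'$ is bounded, so the origin is interior to
$\co D'$ in $w^\perp$.

We check that $D'$ is series-parallel. Let $\alpha'$ be the node of a basis
$B'\subset D'$ of $w^\perp$, and choose $t$ so that $\ell_a$ vanishes at
$\alpha=\alpha'+tw$. If $x'\notin B'$, then $\alpha$ is the node of
$B'\cup\{a\}$. If $x'\in B'$, then it is the node of
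$(B'\setminus\{x'\})\cup\{a,b\}$. In either case $\alpha\in\bar A$, and hence
$\ell_x(\alpha')\ge0$ for all $x\in D'$.

The induction hypothesis for $D'$ supplies $\theta_1,\dots,\theta_{d-1}$. The
function $g_d=\ell_{x'}$ is a monomial in these, and (\ref{eq:split}) shows
that $\ell_a$ and $\ell_b$ are monomials in $\theta_1,\dots,\theta_d$. Also $D$
has at most two more nonzero points than $D'$. This completes the induction.

Finally, let $D$ be any series-parallel move space. Every finite subset whose
convex hull has the origin as an interior point is again series-parallel, and
so has at most $2d$ nonzero points. Hence $D$ itself has at most $2d$ nonzero
points, and the finite case applies.
\end{proof}

\end{document}
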